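\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithmdef}[theorem]{Algorithm}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\FA}{F^{(A)}}
\newcommand{\FB}{F^{(B)}}
\newcommand{\FC}{F^{(C)}}

\title{Recomputation Can Reduce Communication in\\ Symmetry Preserving Tensor Contractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known communication lower bounds for the symmetry preserving tensor contraction algorithm assume that each product is computed once. We show that this assumption changes the answer. Consider a matrix-matrix-like contraction of dimension $n$ whose output has higher order than both inputs. Computing each product twice reduces data movement by a power of the cache size, for caches of size up to $n^2$, and by a power of the processor count, for up to $n$ processors. For the other matrix-matrix-like contractions, recomputation saves at most a constant factor. We give matching upper and lower bounds for unlimited recomputation, using a rank argument that allows arbitrary linear combinations of intermediate values. We also determine the trade-off when products are computed $c$ times on average, under a sparsity or norm condition on the decoding coefficients when $c\ge2$. The parallel trade-off is determined up to one processor's share of the data. The exponents are step functions of $c$, governed by a Ramsey number for fractional matchings, which we compute exactly.
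\end{abstract}

\section{Introduction}

A contraction of symmetric tensors contains many equivalent terms. The \emph{direct evaluation algorithm} skips the duplicates and reduces what remains to a matrix product. The \emph{symmetry preserving algorithm}~\cite{SD} multiplies sums of entries, and so saves a further factor in multiplications that grows rapidly with the tensor order. Solomonik, Demmel, and Hoefler~\cite{SDH} showed that this constant-factor saving can cost a polynomial factor in communication. Their framework bounds \emph{vertical communication} (between memory and a cache of size $H$) and \emph{horizontal communication} (among $p$ processors) through the ranks of submatrices of a bilinear algorithm. Ju, Zhang, and Solomonik~\cite{JZS} extended it to nested algorithms, which arise for partially symmetric tensors.

Both works forbid recomputation. For several important bilinear algorithms this restriction is harmless. The tight bounds for classical matrix multiplication~\cite{HK}, Strassen's algorithm and its relatives~\cite{BD17,NS}, and Toom--Cook multiplication~\cite{BD19} all survive recomputation. Recomputation does help on some other dependency graphs~\cite{Sav}, including those of certain dynamic programs~\cite{DG}. For the symmetry preserving algorithm the question is especially relevant, because it can repeat each of its products several times and still multiply far less than direct evaluation. We ask how much communication these repetitions can save.

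A symmetric contraction of dimension $n$ has inputs of orders $s+v$ and $v+t$ and an output of order $s+t$. We write $\omega=s+t+v$ and consider \emph{matrix-matrix-like} contractions, those with $s,t,v\ge1$. By exchanging the inputs we may assume $s\ge t$.

The case $(s,t,v)=(2,2,1)$ shows why recomputation helps. Each product has five indices. It reads the inputs labelled by any three of them and contributes to the five outputs labelled by four of them. If each product is computed once, a tile of the index space needs all five output faces in cache. The best tile is then a cube of volume $H^{5/4}$. A tile with sides $H^{1/3},H^{1/3},H^{1/3},H^{1/6},H^{1/6}$ has the larger volume $H^{4/3}$. Its input faces and three of its output faces still have size at most $H$. Two passes with differently oriented tiles serve all five outputs and lower the cost from $n^5/H^{1/4}$ to $n^5/H^{1/3}$. Five passes give $n^5/H^{1/2}$. This is the cost of direct evaluation, reached with one sixth of its multiplications.

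Our contributions are as follows. Here $H$ and $p$ exceed suitable constants.
\begin{itemize}
\item With unlimited recomputation, and $H$ at most the size of the largest tensor, the vertical cost of the symmetry preserving algorithm is
\[\Theta\Big(n^\omega/H^{t/\kappa}+n^\kappa\Big),\qquad \kappa=s+\max(t,v).\]
We also determine the horizontal cost for $p\le n^{s+v}$. Recomputation can help asymptotically if and only if $v<t$ (Theorem~\ref{thm:unlimited}). The lower bounds allow arbitrary linear combinations and cancellations.
\item With $c$ evaluations per product on average, the vertical cost is given by an optimization over $\lfloor c\rfloor$ tile shapes. So is the horizontal cost, up to one processor's share of the data (Theorems~\ref{thm:vertical} and~\ref{thm:horizontal}). These theorems also cover nested algorithms. For $2\le c<\infty$ their lower bounds assume that the schedule is \emph{tame}, meaning that its decoding vectors have bounded average sparsity or bounded average squared norm. All schedules without cancellation are tame.
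\item For $v<t$ we solve this optimization explicitly: in the parallel model for $p\le n$, and in the sequential model for $H\le n^2$ and $c\notin[2,v+1)$ (Theorems~\ref{thm:vsteps} and~\ref{thm:hsteps}). Two evaluations per product always improve the exponents. When $s=t>v$, it suffices to use $2s+1$ evaluations to match the vertical cost of direct evaluation.
\item For all $s,t,v\ge1$ and $H\le n^2$, splitting the operand sums as well gives vertical cost $O(n^\omega/\sqrt H)$ with at most $\omega^2$ times as many products (Theorem~\ref{thm:split}). Direct evaluation uses $\omega!/(s!\,t!\,v!)$ times as many.
\end{itemize}

Optimal tiles for a single loop nest have been derived from linear programs in~\cite{CDKSY,DD}. Optimal constants for several low-order symmetric kernels appear in~\cite{ABG1,ABG2}. Here we must optimize several tilings jointly, and must bound schedules in which the copies of a product contribute to the outputs in arbitrary ways. Table~\ref{tab:summary} lists some of the resulting exponents.

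\begin{table}[ht]
\centering
\caption{The exponent $\eta$ in the vertical cost $\Theta(N/H^\eta)$ for $H\le n^2$, where $N$ is the number of products and $cN$ evaluations are allowed. The lower bounds in the columns $c=1$ and $c=\infty$ hold for all schedules, and the others hold for tame schedules. The second column gives the multiplication count of direct evaluation, divided by $N$.}
\label{tab:summary}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c||c|c|c|c|c|c|c||c}
contraction & direct & $c=1$ & 2 & 3 & 4 & 5 & 6 & 7 & $\infty$\\ \hline\hline
$(s,t,v)=(2,1,1)$ & 12 & 1/3&1/3&1/3&1/3&1/3&1/3&1/3&1/3\\
$(s,t,v)=(2,2,1)$ & 30 & 1/4&1/3&2/5&2/5&1/2&1/2&1/2&1/2\\
$(s,t,v)=(3,2,1)$ & 60 & 1/5&2/7&1/3&1/3&1/3&2/5&2/5&2/5\\
$(s,t,v)=(3,3,1)$ & 140& 1/6&1/4&3/10&3/8&3/8&3/8&1/2&1/2\\ \hline
order 3 tensor times matrix & 3 & 1/3&1/2&1/2&1/2&1/2&1/2&1/2&1/2\\
order 6 tensor times matrix & 6 & 1/6&1/3&1/2&1/2&1/2&1/2&1/2&1/2
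\end{tabular}
\end{table}

\section{Tensor Notation}

We work over the reals and write $[n]=\{1,\dots,n\}$. A symmetric tensor is stored by its entries at nondecreasing tuples, and any other tuple refers to the entry at its sorted version. A \emph{$u$-set} is a subset of $[\omega]$ of size $u$.

\begin{definition}
For $i\in[n]^\omega$ and $P\subseteq[\omega]$, let $i_P$ be the subtuple of $i$ in the positions $P$. The \emph{projection} of $Y\subseteq[n]^\omega$ is $Y_P=\{i_P:i\in Y\}$. A \emph{$K$-slice} of $Y$ is a set $\{i\in Y:i_K=y\}$ for a fixed tuple $y$.
\end{definition}

\begin{definition}
A \emph{box} is a real vector $x$ with $1\le x_l\le n$ for all $l\in[\omega]$. Its \emph{face} on $P$ is $x^P=\prod_{l\in P}x_l$, and its \emph{volume} is $\vol(x)=x^{[\omega]}$.
\end{definition}

\begin{definition}
A \emph{weighting} of a finite set $V$ is a nonnegative vector $w$ indexed by $V$. The weight of $U\subseteq V$ is $w(U)=\sum_{l\in U}w_l$, and the \emph{total} of $w$ is $w(V)$.
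\end{definition}

\section{Bilinear Algorithms for Symmetric Contractions}

A bilinear algorithm~\cite{Pan} is a triple of matrices $(\FA,\FB,\FC)$ with a common column set $D$. It maps input vectors $a$ and $b$ to
\[\sum_{i\in D}\big\langle \FA_i,a\big\rangle\,\big\langle \FB_i,b\big\rangle\,\FC_i,\]
where $F_i$ denotes column $i$ of $F$. The elements of $D$ are its \emph{products}. We write $F[Y]$ for the submatrix with columns $Y$.

\subsection{The Symmetry Preserving Algorithm}

The symmetric contraction of $A$ and $B$ is, up to the factor $s!\,t!$, the tensor with entries
\begin{equation}\label{eq:contraction}
\sum_{S\subseteq[s+t],\,|S|=s}\ \sum_{y\in[n]^v}a_{h_Sy}\,b_{y\,h_{[s+t]\setminus S}},\qquad h\in[n]^{s+t}.
\end{equation}

\begin{algorithmdef}[$\Phi^{(s,t,v)}$~\cite{SD,SDH}]
For all nondecreasing $i\in[n]^\omega$ and $h\in[n]^{s+t}$, compute
\[\hat z_i=\Big(\sum_{|R|=s+v}a_{i_R}\Big)\Big(\sum_{|R'|=v+t}b_{i_{R'}}\Big),\qquad z_h=\sum_{y\in[n]^v}\hat z_{hy}.\]
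\end{algorithmdef}

This algorithm has $\binom{n+\omega-1}{\omega}\sim n^\omega/\omega!$ products. Its output differs from~\eqref{eq:contraction} by correction terms. Following~\cite{SDH}, we state all results for $\Phi^{(s,t,v)}$ without these terms.

Including them would not change the vertical upper bounds. Indeed, expand $z_h$ into one sum for each pair $(R,R')$. The sizes of $R$, $R'$, and $[s+t]$ add up to $2\omega$, and the pairs for which every position lies in exactly two of these sets give~\eqref{eq:contraction}. For any other pair, some position lies in at most one set. Such an index can be summed out beforehand, or filled in afterwards by copying. What remains is a batch of classical matrix products on at most $\omega-1$ indices. It takes $O(n^{\omega-1})$ multiplications and has vertical cost $O(n^{\omega-1}/\sqrt H+n^\kappa)$.

\subsection{Projective Bilinear Algorithms}

Our arguments use only the pattern in which products access data. We borrow the name for this pattern from the study of loop nests~\cite{DD}.

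\begin{definition}
Fix nonempty families $\cA,\cB,\cC$ of nonempty subsets of $[\omega]$. A bilinear algorithm, given for each $n$, is \emph{projective of type} $(\cA,\cB,\cC)$ if the following hold.
\begin{enumerate}
\item Its products form a set $D\subseteq[n]^\omega$ of size $\Omega(n^\omega)$.
\item There are injections $\rho_P$ from $D_P$ to the rows of $\FA$, one for each $P\in\cA$, such that column $i$ is nonzero exactly in the rows $\rho_P(i_P)$. The same holds for $\FB$ with $\cB$ and for $\FC$ with $\cC$.
\item No row is zero, and all nonzero entries have magnitudes between two positive constants.
\end{enumerate}
We denote by $\kappa$ the largest size of a set in $\cA\cup\cB\cup\cC$.
\end{definition}

Since $|D|/n^{\omega-|P|}\le|D_P|\le n^{|P|}$, the inputs and the output have total size $\Theta(n^\kappa)$. The algorithm $\Phi^{(s,t,v)}$ is projective. Its three families consist of the complements of all $t$-sets, all $s$-sets, and all $v$-sets, respectively. Classical matrix multiplication is projective as well, and so is any Kronecker product of projective algorithms.

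\section{Model of Execution and Costs}

We use the machine models of~\cite{SDH} and lift the ban on recomputation.

\subsection{Execution with Recomputation}

A \emph{schedule} forms weighted sums of entries of $a$, of entries of $b$, and of results of multiplications. Any value may be formed any number of times, through any intermediates. Each multiplication $g$ is an \emph{evaluation} of some product $\phi(g)\in D$, so its operands are $\langle\FA_{\phi(g)},a\rangle$ and $\langle\FB_{\phi(g)},b\rangle$. If the results of the evaluations are regarded as independent variables $\xi_g$, the output takes the form $\sum_g\xi_gf_g$. We call $f_g$ the \emph{decoding vector} of $g$. The schedule executes the algorithm if
\begin{equation}\label{eq:valid}
\sum_{g:\,\phi(g)=i}f_g=\FC_i\qquad\text{for all }i\in D.
\end{equation}
Its \emph{recomputation factor} is the number of evaluations divided by $|D|$.

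\begin{definition}
Fix a sufficiently large constant $\sigma$. A schedule is \emph{tame} if its decoding vectors have at most $\sigma|D|$ nonzero entries in total, or if $\sum_g\|f_g\|_2^2\le\sigma|D|$.
\end{definition}

If two evaluations of a product never enter an output with opposite signs, then~\eqref{eq:valid} gives $\sum_g\|f_g\|_2^2\le\|\FC\|_F^2=O(|D|)$, so the schedule is tame. Tame schedules may also use cancellation. To violate the definition, a schedule needs decoding vectors that are both dense and large on average.

\subsection{Sequential and Parallel Cost Models}

A sequential schedule operates on values in a cache that holds $H$ of them. Inputs begin in memory and outputs must end there. The vertical cost is the number of reads and writes.

A parallel schedule runs on $p$ processors with unbounded local memories. It is \emph{storage-balanced}: every input entry begins on one processor, every output entry ends on one processor, and no processor owns more than $\lceil N/p\rceil$ entries of a tensor of size $N$. The schedule chooses this layout. The horizontal cost is the maximum, over all processors, of the number of values sent and received.

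\begin{definition}\label{def:costs}
For $1\le c<2$ and for $c=\infty$, let $Q_c$ and $W_c$ be the least vertical and horizontal costs among \emph{all} schedules with recomputation factor at most $c$. For $2\le c<\infty$, let them be the least costs among \emph{tame} schedules with factor at most $c$.
\end{definition}

We always write $r=\lfloor c\rfloor$, with $r=\infty$ when $c=\infty$. Hidden constants may depend on the algorithm, $c$, and $\sigma$, but not on $n$, $H$, or $p$. The same applies to the sufficiently large constants $H_0$ and $p_0$.

\section{Communication Bounds for Projective Bilinear Algorithms}

The role of the expansion bound of~\cite{SDH} is played here by the following volumes.

\begin{definition}
For $\cP\subseteq\cC$ and $d,d'\ge1$, let
\[E_\cP(d,d')=\max\big\{\vol(x):\ x^R\le d\text{ for all }R\in\cA\cup\cB,\ \ x^P\le d'\text{ for all }P\in\cP\big\},\]
where $x$ ranges over boxes. Put $E_\cP(d)=E_\cP(d,d)$ and
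\[E_r(d)=\max_{\cP_1\cup\dots\cup\cP_r=\cC}\ \min_jE_{\cP_j}(d),\qquad E_\infty(d)=E_{|\cC|}(d)=\min_{P\in\cC}E_{\{P\}}(d).\]
\end{definition}

For $\lambda\ge1$ we have
\begin{equation}\label{eq:scale}
E_\cP(\lambda d,\lambda d')\le\lambda^\omega E_\cP(d,d'),\qquad E_r(\lambda d)\ge\min\big(\lambda E_r(d),n^\omega\big),\qquad E_r(d)\le d\,n^{\omega-\kappa}.
\end{equation}
For the first inequality, replace each side $x_l$ by $\max(1,x_l/\lambda)$. Each face then becomes $1$ or shrinks by a factor of at least $\lambda$. For the second, lengthening sides so that the volume grows by $\lambda$ enlarges no face by more than $\lambda$. For the third, one of the boxes has a face on $\kappa$ positions bounded by $d$.

We first cut a schedule into parts of low rank. A set $Z$ of evaluations is \emph{$(d,d')$-bounded} if $\FA[\phi(Z)]$ and $\FB[\phi(Z)]$ have rank at most $d$, and the vectors $f_g$ with $g\in Z$ span a space of dimension at most $d'$. The next lemma adapts the partition arguments of~\cite{HK,SDH}.

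\begin{lemma}\label{lem:parts}
The evaluations of a sequential schedule of cost $Q$ can be partitioned into at most $Q/H+1$ sets that are $(2H,2H)$-bounded. Those of a parallel schedule of cost $W$ can be partitioned into $p$ sets that are $(W+\lceil N/p\rceil,\,W+\lceil N'/p\rceil)$-bounded, where $N$ is the size of the larger input and $N'$ is the size of the output.
\end{lemma}
\begin{proof}
Cut the sequential schedule into intervals with at most $H$ reads and writes each, and let $Z$ be the set of evaluations in one interval. Their operands are linear combinations of the at most $2H$ values that are in cache at its start or are read during it. Now set $\xi_g=0$ for all $g\notin Z$. Every sum of products formed before the interval vanishes. Hence the output $\sum_{g\in Z}\xi_gf_g$ is a linear function of the at most $2H$ values that are written during the interval or are in cache at its end.

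In the parallel case, let $Z$ be the set of evaluations on one processor. Their operands are linear combinations of the values it owns or receives. If $\xi_g=0$ for all $g\notin Z$, then the outputs on the other processors are linear functions of the values it sends. The processor itself owns at most $\lceil N'/p\rceil$ outputs.
\end{proof}

As in~\cite{SDH}, sparsity converts ranks into sizes of projections.

\begin{lemma}\label{lem:sparse}
If $Y\subseteq D$ and $P\in\cA$, then $|Y_P|\le|\cA|\rank\FA[Y]$. The corresponding bounds hold for $\cB$ and $\cC$.
\end{lemma}
\begin{proof}
The matrix $\FA[Y]$ has at least $|Y_P|$ nonzero rows. Each of them is nonzero in some column of a column basis, and a column has at most $|\cA|$ nonzeros.
\end{proof}

With recomputation, a part of the schedule need not serve all outputs of its products, and its decoding vectors may be dense. So Lemma~\ref{lem:sparse} gives no bound on its output projections. We instead restrict attention to slices on which $\FC$ has rank proportional to the number of columns. This is in the spirit of the information flow arguments in~\cite{BD17}.

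\begin{lemma}\label{lem:any}
Suppose the evaluations of an arbitrary schedule of a projective algorithm are partitioned into $m$ sets that are $(d,d')$-bounded. Then $m\,E_{\{P\}}(d,d')=\Omega(n^\omega)$ for every $P\in\cC$.
\end{lemma}
\begin{proof}
Let $Z_1,\dots,Z_m$ be the sets. Let $M_j$ be the matrix whose column $i$ is the sum of $f_g$ over all $g\in Z_j$ with $\phi(g)=i$. Then $\rank M_j\le d'$, and $\FC=\sum_jM_j$ by~\eqref{eq:valid}.

Put $K=[\omega]\setminus P$ and consider a $K$-slice $S$ of $D$. Since $|S_P|=|S|$, Lemma~\ref{lem:sparse} gives
\[\frac{|S|}{|\cC|}\le\rank\FC[S]\le\sum_j\rank M_j[S].\]
Choose a column basis of each $M_j[S]$, and let $Y_j\subseteq D$ be the union of these bases over all slices $S$. Then $\sum_j|Y_j|\ge|D|/|\cC|$, and each $K$-slice of $Y_j$ has at most $d'$ elements.

The chosen columns are nonzero, so $Y_j\subseteq\phi(Z_j)$. By Lemma~\ref{lem:sparse}, the projection of $Y_j$ on any $R\in\cA\cup\cB$ has size at most $\lambda d$, where $\lambda=\max(|\cA|,|\cB|)$. Lemma~\ref{lem:box} and~\eqref{eq:scale} now give
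\[|Y_j|\le E_{\{P\}}(\lambda d,d')\le\lambda^\omega E_{\{P\}}(d,d').\]
Summing over $j$ proves the claim.
\end{proof}

When the number of evaluations is limited, some of them must serve several outputs. This yields a stronger bound.

\begin{lemma}\label{lem:budget}
Suppose a schedule of a projective algorithm has recomputation factor at most $c<\infty$, and is tame if $c\ge2$. If its evaluations are partitioned into $m$ sets that are $(d,d)$-bounded, then $m\,E_r(d)=\Omega(n^\omega)$.
\end{lemma}
\begin{proof}
Let $\varepsilon=1-c/(r+1)>0$. At least $\varepsilon|D|$ products are evaluated at most $r$ times. Measure the size of a decoding vector by its number of nonzeros or by its squared norm, according to which tameness condition holds. At most $\varepsilon|D|/2$ decoding vectors have size above $L=2\sigma/\varepsilon$. So there is a set $D'$ of at least $\varepsilon|D|/2$ products, each with at most $r$ evaluations, all of size at most $L$. If $r=1$, this holds without tameness, with $L=|\cC|$ nonzeros, because a product $i$ evaluated once has decoding vector $\FC_i$.

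Let $\delta>0$ be a constant lower bound on the nonzero magnitudes in $\FC$, and number the evaluations of each $i\in D'$. For each $P\in\cC$, equation~\eqref{eq:valid} shows that one of them has a coefficient of magnitude at least $\delta/r$ in row $\rho_P(i_P)$. Colour $P$ by the number of such an evaluation. This gives an $r$-colouring of $\cC$ for each $i\in D'$. There are at most $r^{|\cC|}$ colourings, so one of them is shared by a set $D''$ of $\Omega(n^\omega)$ products. By the definition of $E_r$, it has a nonempty colour class $\cP_j$ with $E_{\cP_j}(d)\le E_r(d)$.

Fix one of the $m$ sets, and let $Y$ consist of the products in $D''$ whose $j$th evaluation lies in it. The decoding vectors of these evaluations span a space $U$ of dimension at most $d$. Let $P\in\cP_j$. In each of the $|Y_P|$ rows $h=\rho_P(i_P)$ with $i\in Y$, one of these vectors $f$ satisfies $|f_h|\ge\delta/r$.

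If size counts nonzeros, then a basis of $U$ chosen among these vectors shows that $|Y_P|\le Ld$. If size is the squared norm, let $\Pi$ be the orthogonal projector onto $U$. Each such row satisfies
\[\Pi_{hh}=\|\Pi e_h\|_2^2\ge\frac{f_h^2}{\|f\|_2^2}\ge\frac{\delta^2}{r^2L}.\]
Since $\Pi$ has trace at most $d$, we again have $|Y_P|=O(d)$.

The projections of $Y$ on the sets in $\cA\cup\cB$ have size $O(d)$ by Lemma~\ref{lem:sparse}. Hence $|Y|=O(E_{\cP_j}(d))$ by Lemma~\ref{lem:box} and~\eqref{eq:scale}. The $m$ sets $Y$ partition $D''$, which proves the claim.
\end{proof}

\subsection{Vertical Communication Bounds}

\begin{theorem}\label{thm:vertical}
Consider a projective algorithm, $1\le c\le\infty$, and $H_0\le H\le n^\kappa$. With schedules required to be tame when $2\le c<\infty$,
\[Q_c=\Theta\big(n^\omega H/E_r(H)\big).\]
The upper bound evaluates each product at most $\min(r,|\cC|)$ times.
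\end{theorem}
\begin{proof}
A schedule reads every input and writes every output, so its cost $Q$ is $\Omega(n^\kappa)$ and hence $\Omega(H)$. Lemma~\ref{lem:parts} therefore gives $O(Q/H)$ sets. The lower bound follows from~\eqref{eq:scale} and Lemma~\ref{lem:any} or Lemma~\ref{lem:budget}.

For the upper bound we may assume $r\le|\cC|$. Choose families $\cP_1,\dots,\cP_r$ and boxes that attain $E_r(d)$. Assign the nonzero of $\FC$ in row $h$ and column $i$ to the first $j$ for which $h=\rho_P(i_P)$ with $P\in\cP_j$. The schedule makes $r$ passes. Pass $j$ evaluates each product at most once and applies the coefficients assigned to $j$. Every nonzero of $\FC$ is used once, so the schedule is tame.

If $x$ is the box for pass $j$, cover $[n]^\omega$ by a grid of tiles with sides $\lfloor x_l\rfloor$. There are at most $4^\omega n^\omega/E_r(d)$ tiles, and each involves at most $(|\cA|+|\cB|+|\cC|)d$ inputs and outputs. Take $d$ to be a small constant multiple of $H$, so that these values and $O(1)$ temporaries fit in cache. Each tile then costs $O(H)$, and $E_r(d)=\Omega(E_r(H))$ by~\eqref{eq:scale}.
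\end{proof}

The exponent thus depends on $c$ only through its integer part. Recomputing $99\%$ of the products once gains at most a constant factor, while recomputing all of them can gain a power of $H$.

\subsection{Horizontal Communication Bounds}

Let $d_r(p)$ be the least $d\ge1$ with $E_r(d)\ge n^\omega/p$. By~\eqref{eq:scale}, we have $d_r(p)\ge n^\kappa/p$.

\begin{theorem}\label{thm:horizontal}
Consider a projective algorithm, $1\le c\le\infty$, and $p\le n^\kappa$. With schedules required to be tame when $2\le c<\infty$,
\[W_c+n^\kappa/p=\Theta\big(d_r(p)\big).\]
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:parts}, \ref{lem:any}, and~\ref{lem:budget} give $E_r(d)=\Omega(n^\omega/p)$ for some $d=O(W_c+n^\kappa/p)$. The second inequality in~\eqref{eq:scale} then gives $d_r(p)=O(d)$.

Conversely, use the tiles of the previous proof with $d=d_r(p)$. There are $O(p)$ of them, and we give $O(1)$ to each processor. Forward each input from its owner along a path through the processors that need it. Accumulate each output along a path through the processors that contribute to it, ending at its owner. A processor transfers $O(1)$ values for each entry that it uses or owns. The cost is $O(d+n^\kappa/p)=O(d)$.
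\end{proof}

\section{Communication Bounds for the Symmetry Preserving Algorithm}

We now evaluate these bounds for $\Phi^{(s,t,v)}$. Throughout, $s\ge t\ge1$, $v\ge1$, and $k=s+t$. Since $s\ge t$, the constraints on a box that come from $\cA$ imply those that come from $\cB$.

\subsection{Bounds for Unlimited Recomputation}

The lower bounds on $Q_1$ and $W_1$ below are those of~\cite{SDH}, and we include them for comparison.

\begin{theorem}\label{thm:unlimited}
Let $H_0\le H\le n^\kappa$ and $p_0\le p\le n^{s+v}$. For $\Phi^{(s,t,v)}$,
\[Q_1=\Theta\big(n^\omega/H^{\omega/\kappa-1}\big),\qquad W_1=\Theta\big((n^\omega/p)^{\kappa/\omega}\big).\]
If $t\le v$, then $Q_\infty=\Theta(Q_1)$ and $W_\infty=\Theta(W_1)$. If $v<t$, then
\[Q_\infty=\Theta\bigg(\frac{n^\omega}{H^{t/(s+t)}}+n^{s+t}\bigg),\qquad
W_\infty=\Theta\bigg(\min\bigg[\frac{n^{s+v}}{p^{s/(s+t)}},\ \Big(\frac{n^\omega}p\Big)^{\frac{s+t}{s+2t}}\bigg]\bigg).\]
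\end{theorem}
\begin{proof}
Let $d\le n^\kappa$. If all faces of a box on $\kappa$-sets are at most $d$, multiplying these inequalities shows that its volume is at most $d^{\omega/\kappa}$. The cube of side $d^{1/\kappa}$ attains this, so $E_1(d)=d^{\omega/\kappa}$. When $t\le v$, the $\kappa$-sets form $\cA$, so $E_\infty(d)=d^{\omega/\kappa}$ as well. Theorems~\ref{thm:vertical} and~\ref{thm:horizontal} give the first two assertions, since $n^\kappa/p$ is negligible compared with $(n^\omega/p)^{\kappa/\omega}$ for large $p$.

Now let $v<t$, so that $\kappa=k$. Let $P\in\cC$ have complement $K$. Given a box $x$, let $L$ consist of the positions of the $t$ shortest sides in $P$. Then $x^L\le(x^P)^{t/k}$, and the complement of $L$ belongs to $\cA$. Therefore
\begin{equation}\label{eq:single}
E_{\{P\}}(d,d')\le d\,(d')^{t/k}.
\end{equation}
Consider the box with sides $d^{1/k}$ on $P$ and $\min(n,d^{t/(kv)})$ on $K$. The sides on $K$ are the longest, so every face on an $(s+v)$-set is at most $d^{t/k}d^{s/k}=d$. Together with~\eqref{eq:scale} and~\eqref{eq:single}, this shows that
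\[E_\infty(d)=d\min(n^v,d^{t/k}).\]
The formula for $Q_\infty$ follows.

For the horizontal cost, put $u_1=n^{s+v}/p^{s/k}$ and $u_2=(n^\omega/p)^{k/(k+t)}$. Then
\begin{equation}\label{eq:u}
u_1\,(n^k/p)^{t/k}=n^\omega/p=u_2^{1+t/k}.
\end{equation}
Let $d=W_\infty+n^{s+v}/p$. Lemmas~\ref{lem:parts} and~\ref{lem:any} and inequality~\eqref{eq:single} give
\[d\,\max(d,n^k/p)^{t/k}=\Omega(n^\omega/p),\]
so $d=\Omega(\min(u_1,u_2))$. Since $v<t$ implies $s+v\le\omega k/(k+t)$, we have $n^{s+v}/p\le p^{-t/(k+t)}\min(u_1,u_2)$. This proves the lower bound for $p\ge p_0$.

If $u_2\le u_1$, then $n^k/p\le u_2$ by~\eqref{eq:u}. In this case $d_\infty(p)=u_2$, and Theorem~\ref{thm:horizontal} gives the upper bound.

It remains to attain $O(u_1)$. Cut $[n]$ into $q=\lceil p^{1/k}\rceil$ intervals of nearly equal length, and group the outputs by the intervals that contain their indices. Each nonempty group has $\Theta((n/q)^k)$ members. List the outputs group by group, and give the processors consecutive runs of nearly equal length. Each run meets $O(1)$ groups. Every processor evaluates all products $\hat z_{hy}$ needed by its own outputs $h$, so no partial sums are sent. An input used by these products has at most $s+v$ indices, and at most $v$ of them come from $y$. A processor therefore needs $O((n/q)^sn^v)=O(u_1)$ inputs, which we forward along paths as before.
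\end{proof}

For $s=t>v$, these costs equal the lower bounds of~\cite{SDH} for direct evaluation. For such contractions, the whole asymptotic overhead of the symmetry preserving algorithm comes from computing each product only once.

\subsection{Bounds for Limited Recomputation}

The best division of the outputs among $r$ passes is described by the following quantity.

\begin{definition}
For $1\le u\le\omega$, let $\tau_r(\omega,u)$ be the least $T$ for which there are $r$ weightings of $[\omega]$, each of total at most $T$, such that every $u$-set has weight at least $1$ under one of them.
\end{definition}

Theorem~\ref{thm:ramsey} in Appendix II shows that
\begin{equation}\label{eq:tau}
\tau_r(\omega,u)=\min\Big\{T\ge1:\ \sum_{l=1}^r\lfloor j_lT\rfloor\ge\omega\ \text{ for some integers }j_l\ge1\text{ with }\sum_{l=1}^rj_l=u+r-1\Big\}.
\end{equation}
In particular, $\tau_1(\omega,u)=\omega/u$ and $\tau_r(\omega,1)=\lceil\omega/r\rceil$. For $u<\omega$, the choice $(j_1,j_2)=(u,1)$ gives $\tau_2(\omega,u)\le(\omega-1)/u$. Finally, $\tau_r(\omega,u)=1$ if and only if $r\ge\omega-u+1$.

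\subsubsection{Vertical Communication Bounds}

Let $T_r$ be the least $T$ for which there are $r$ weightings of $[\omega]$, each of total at most $T$, such that every $t$-set has weight at least $1$ under \emph{all} of them and every $v$-set has weight at least $1$ under \emph{one} of them. This number is the minimum of finitely many linear programs.

\begin{theorem}\label{thm:vsteps}
Let $v<t$, $1\le c<\infty$, and $H_0\le H\le n^2$. With schedules required to be tame when $c\ge2$, we have $Q_c=\Theta(n^\omega/H^{\eta_r})$, where $\eta_r=1/(T_r-1)$. Moreover,
\begin{equation}\label{eq:eta}
\eta_r\ge\frac{t}{s+v+(t-v)\,\tau_r(\omega,v)},
\end{equation}
with equality when $r=1$ or $r\ge v+1$. In particular, $\eta_2>\eta_1$, and $\eta_r$ equals its limit $t/(s+t)$ if and only if $r\ge s+t+1$.
\end{theorem}
\begin{proof}
A $v$-set is disjoint from two disjoint $t$-sets, so $3\le T_r\le\omega$ and $\eta_r\le1/2$. Take optimal weightings and cap their entries at $1$, which preserves the constraints. Then raise entries, keeping them at most $1$, until each total equals $T_r$. For each resulting weighting $w$, the box $x_l=H^{\eta_rw_l}$ has sides at most $\sqrt H\le n$ and volume $H^{1+\eta_r}$. Its face on the complement of any set of weight at least $1$ is at most $H$. Hence $E_r(H)\ge H^{1+\eta_r}$.

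Conversely, write $E_r(H)=H^{1+\eta}$ with $\eta\ge\eta_r>0$, and shrink the $r$ optimal boxes to exactly this volume. The weightings $w_l=(\log_Hx_l)/\eta$ satisfy the constraints that define $T_r$ and have total $1+1/\eta$. So $\eta\le\eta_r$, and Theorem~\ref{thm:vertical} gives the first assertion.

Put $\tau=\tau_r(\omega,v)$ and
\[\psi(\mu)=1+(s+v)\mu+(1-v\mu)\tau.\]
Inequality~\eqref{eq:eta} says that $T_r\le\psi(1/t)$. To prove it, take weightings that attain $\tau$ and replace each entry $w_l$ by $1/t+(1-v/t)w_l$. All $t$-sets now have weight at least $1$, every $v$-set that had weight at least $1$ still does, and the totals are at most $\psi(1/t)$.

For $r=1$, both sides of~\eqref{eq:eta} equal $v/(s+t)$. Let $r\ge v+1$. In~\eqref{eq:tau}, take $j=(v,1,\dots,1)$ and $T=(s+v)/v$. The sum is at least $s+v+v\lfloor(s+v)/v\rfloor\ge2s+v\ge\omega$. Thus $\tau\le(s+v)/v$, and $\psi$ is nondecreasing.

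For each weighting $w$ in a family attaining $T_r$, let $\mu$ be its $t$th smallest entry, and put $w^+_l=\max(w_l-\mu,0)$. The $t$ smallest entries sum to at least $1$. Hence $\mu\ge1/t$ and
\[T_r\ge1+(s+v)\mu+w^+([\omega]).\]
If $\mu\ge1/v$ for some weighting, then $T_r\ge\psi(1/v)\ge\psi(1/t)$. Otherwise, note that $w(K)\ge1$ implies $w^+(K)\ge1-v\mu>0$ for any $v$-set $K$. So every $v$-set has weight at least $1$ under one of the $r$ weightings $w^+/(1-v\mu)$, and one of these has total at least $\tau$. For that weighting, $T_r\ge\psi(\mu)\ge\psi(1/t)$. This proves equality in~\eqref{eq:eta}.

Finally, $\tau_2(\omega,v)<\tau_1(\omega,v)$ gives $\eta_2>\eta_1$. For $r\ge s+t$, equality holds in~\eqref{eq:eta}, and $\tau=1$ exactly when $r\ge s+t+1$. Since $\eta_r$ is nondecreasing in $r$, the last assertion follows.
\end{proof}

When one mode is contracted, the formula covers every $r$:
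\[\eta_r=\frac{t}{s+1+(t-1)\lceil\omega/r\rceil}\qquad(v=1).\]

\subsubsection{Horizontal Communication Bounds}

With few processors, the inputs are cheap to distribute and only the output faces matter.

\begin{theorem}\label{thm:hsteps}
Let $v<t$, $1\le c<\infty$, and $p_0\le p\le n$. With schedules required to be tame when $c\ge2$,
\[W_c=\Theta\big(n^{s+t}/p^{1/\tau_r(\omega,s+t)}\big)\qquad\text{if }c<v+1,\]
and $W_c=O(n^{s+t}/p)$ if $c\ge v+1$. Furthermore, a tame schedule with recomputation factor $v+1+O(p/n)$ has horizontal cost $O(n^{s+v})$.
\end{theorem}
\begin{proof}
As $p\le n$, the boxes of volume $n^\omega/p$ are exactly those with $x_l=np^{-w_l}$ for a weighting $w$ of total $1$. Their input faces are at most $n^{s+v}\le n^k/p\le d_r(p)$, so these impose no constraint. The face on $P\in\cC$ is $n^kp^{-w(P)}$. Hence $d_r(p)=n^k/p^{1/\tau_r(\omega,k)}$. We have $\tau_r(\omega,k)>1$ exactly when $r\le v$, and in that case the additive term in Theorem~\ref{thm:horizontal} is negligible. This gives the first two bounds.

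For the last bound, list the outputs lexicographically and give the processors consecutive runs. Each processor receives both inputs in full and evaluates, once, each product needed by its outputs. The first index of an output served by a product $i$ is one of $i_1,\dots,i_{v+1}$. All outputs with a given first index lie on one processor, except for at most $p-1$ values of that index. Only $O(pn^{\omega-1})$ products contain an exceptional value, and each of them is evaluated at most $|\cC|$ times. All other products are evaluated at most $v+1$ times.
\end{proof}

For example, when $(s,t,v)=(5,4,3)$, the exponents of $p$ for $r=1,2,3$ are $3/4$, $5/6$, and $9/10$.

\subsection{Bounds for a Nested Algorithm}

Recomputation already helps for a symmetric tensor of order three when the algorithm is nested. Consider multiplying a symmetric tensor of order $m\ge2$, along one mode, by a general $n\times n$ matrix. Apply $\Phi^{(m-1,0,1)}$ to each column $y$ of the matrix. The products are $a_i(b_{i_1y}+\dots+b_{i_my})$, and the resulting algorithm is projective with
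\[\cA=\{[m]\},\qquad\cB=\big\{\{l,m+1\}:l\in[m]\big\},\qquad\cC=\big\{[m+1]\setminus\{l\}:l\in[m]\big\}.\]

\begin{theorem}
Let $1\le c<\infty$ and $H_0\le H\le n^2$. With schedules required to be tame when $c\ge2$, this algorithm has
\[Q_c=\Theta\big(n^{m+1}/H^{1/\max(2,\lceil m/r\rceil)}\big).\]
Over all schedules, $Q_\infty=\Theta(n^{m+1}/\sqrt H)$.
\end{theorem}
\begin{proof}
Let $\cP=\{[m+1]\setminus\{l\}:l\in S\}$, where $|S|=q\ge2$. The $q+1$ sets in $\cP\cup\cA$ cover each position at least $q$ times, so $E_\cP(H)\le H^{1+1/q}$. The box with sides $H^{1/q}$ on $S\cup\{m+1\}$ and $1$ elsewhere attains this bound. If $S=\{l\}$, the sets $[m]$, $[m+1]\setminus\{l\}$, and $\{l,m+1\}$ cover each position twice. So $E_\cP(H)\le H^{3/2}$, and a box for $q=2$ attains this. The best division of $\cC$ into $r$ families is therefore a balanced one, and Theorem~\ref{thm:vertical} applies.
\end{proof}

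\subsection{Splitting the Operands}

When $s>t$, the input faces keep the vertical exponent below $1/2$ for any amount of recomputation. This obstacle disappears if the operand sums are divided among the passes in the same way as the outputs. Doing so changes the products, and so gives a new bilinear algorithm.

\begin{theorem}\label{thm:split}
For all $s,t,v\ge1$, the output of $\Phi^{(s,t,v)}$ is computed by a bilinear algorithm with at most $\omega^2\binom{n+\omega-1}{\omega}$ products whose vertical cost is $O(n^\omega/\sqrt H)$ for $H_0\le H\le n^2$.
\end{theorem}
\begin{proof}
The families $\cA$, $\cB$, and $\cC$ consist of the complements of the $u$-sets, for $u=t$, $s$, and $v$, respectively. Let $\bar u=\max(s,t,v)$. In each family with $u<\bar u$, group the sets by the least element of their complement. Write the corresponding matrix as a sum of at most $\omega$ matrices, assigning each nonzero to one group that accounts for it. At most two matrices are split. By trilinearity, the output is the sum of the outputs of at most $\omega^2$ algorithms on the index set $D$.

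Fix one of these algorithms. Give every position weight $1/\bar u$. For each split family, add $1-u/\bar u$ at the position that labels the chosen group. The total is
\[\frac{\omega}{\bar u}+3-\frac{s+t+v}{\bar u}=3,\]
and the complement of every set used by this algorithm has weight at least $1$. Cap and raise the entries as in the proof of Theorem~\ref{thm:vsteps}. The box $x_l=H^{w_l/2}$ has volume $H^{3/2}$, and all the faces used are at most $H$. The tiling in the proof of Theorem~\ref{thm:vertical} then has cost $O(n^\omega/\sqrt H)$.
\end{proof}

\section{Conclusion}

The lower bounds of~\cite{SDH} for matrix-matrix-like symmetry preserving contractions survive recomputation exactly when some input has order at least that of the output. In the other cases, a constant number of repeated evaluations saves a polynomial factor in communication. Expansion bounds for a bilinear algorithm therefore do not in general apply to schedules with recomputation. For projective algorithms, Lemma~\ref{lem:any} provides a replacement that does. As in~\cite{SDH}, our arithmetic comparisons count multiplications and use classical matrix multiplication as the baseline.

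Three points remain open. We do not know whether schedules that are not tame can beat the intermediate steps of the trade-off. For $2\le r\le v$, the vertical exponent is determined by linear programs, but we have no closed form for it. Finally, the general parallel trade-off is determined only up to the additive term $n^\kappa/p$, which can dominate once the outputs no longer need to move.

\section{Appendix I: A Volumetric Inequality}

We use the discrete box theorem of Bollob\'as and Thomason~\cite{BT}. Its standard entropy proof also controls one family of slices.

\begin{lemma}\label{lem:box}
Let $Y\subseteq[n]^\omega$ be nonempty and let $K\subseteq[\omega]$. There is a box $x$ with $\vol(x)=|Y|$ such that $x^R\le|Y_R|$ for every $R\subseteq[\omega]$, and $x^{[\omega]\setminus K}$ is at most the largest size of a $K$-slice of $Y$.
\end{lemma}
\begin{proof}
Let $X$ be uniform on $Y$, and order the positions so that those in $K$ come first. Define $\log x_l$ to be the entropy of $X_l$ conditioned on all earlier coordinates. Then $1\le x_l\le n$, and the chain rule gives $\vol(x)=|Y|$. Conditioning does not increase entropy, so $\log x^R$ is at most the entropy of $X_R$, which is at most $\log|Y_R|$. Finally, $\log x^{[\omega]\setminus K}$ is the entropy of $X$ conditioned on $X_K$. This is at most the logarithm of the largest slice size.
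\end{proof}

\section{Appendix II: Covering Subsets by Weightings}

By linear programming duality, $\tau_r(\omega,u)$ is the largest $T$ such that every $r$-colouring of the $u$-sets has a colour class with a fractional matching of size $T$. The corresponding problem for integral matchings was solved by Alon, Frankl, and Lov\'asz~\cite{AFL}.

We reduce the fractional problem to a selection problem of Bogdanov and Chelnokov~\cite{BC}. They showed that, for $r$ weightings of $m$ elements and a rational fraction $a/b$, some $r-1+\lceil(am-r+1)/b\rceil$ elements carry at least that fraction of every total. Their bound is sharp when $m$ is large in terms of $r$ and the fraction. We need the exact bound for every $m$. The following lemma gives it, in complementary form, and follows their linear programming approach.

For $\mu\in[0,1]$, let
\[e(\mu,m)=\min\Big\{\sum_{l=1}^r\lfloor\mu m_l\rfloor:\ m_l\in\mathbb Z_{\ge0},\ \sum_{l=1}^rm_l=m\Big\}.\]
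If $\mu<1$ and $m\ge r$, the minimum is attained with all $m_l\ge1$. Indeed, moving a unit from a part of size at least $2$ to an empty part does not increase the sum. In this case it also follows that $e(\mu,m)\le m-r$.

\begin{lemma}\label{lem:select}
Let $w^1,\dots,w^r$ be weightings of a set $V$ of size $m$, and let $\mu\in[0,1]$. There is $U\subseteq V$ with $|U|\ge e(\mu,m)$ and $w^l(U)\le\mu\,w^l(V)$ for all $l$.
\end{lemma}
\begin{proof}
We use induction on $m$, for all $\mu$ at once. Write $e=e(\mu,m)$. If $\mu=1$, take $U=V$, and if $e=0$, take $U=\emptyset$. Otherwise $0<\mu<1$, $m>r$, and $1\le e\le m-r$.

The polytope
\[\big\{z\in[0,1]^V:\ \langle w^l,z\rangle=\mu\,w^l(V)\text{ for all }l\big\}\]
contains the constant vector $\mu$. It therefore has a vertex $z$, which has at most $r$ fractional coordinates. If at least $e$ coordinates of $z$ equal $1$, they form the required set. Otherwise the support of $z$ lies in a set $V'$ of size $m'=e+r-1$. Put $V''=V\setminus V'$. Both sets are smaller than $V$, and for all $l$,
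\[w^l(V')\ge\mu\,w^l(V),\qquad w^l(V'')\le(1-\mu)\,w^l(V).\]

\emph{Case $\mu\le1/2$.} Apply the induction hypothesis to $V''$ with $\nu=\mu/(1-\mu)$. The resulting set $U$ satisfies the weight conditions, so it suffices to show that $e(\nu,m-m')\ge e$. Suppose not. Then there are nonnegative integers $a_l$ with sum $m-m'$ and integers $k_l\ge\lfloor\nu a_l\rfloor$ with sum $e-1$. The numbers $m_l=a_l+k_l+1$ sum to $m$. The inequality $\nu a_l<k_l+1$ is equivalent to $\mu m_l<k_l+1$. Hence $\sum_l\lfloor\mu m_l\rfloor\le e-1$, contradicting the definition of $e$.

\emph{Case $\mu>1/2$.} Apply the induction hypothesis to $V'$ with $\nu=(2\mu-1)/\mu<1$, obtaining $U'$, and put $U=U'\cup V''$. Then
\[w^l(V\setminus U)\ge(1-\nu)\,w^l(V')\ge(1-\mu)\,w^l(V),\]
so it suffices to show that $e(\nu,m')+m-m'\ge e$. Suppose not. Since $m'\ge r$, we can choose positive integers $a_l$ with sum $m'$ that attain $e(\nu,m')$. Since $e(\nu,m')\le e-1-m+m'\le m'$, we can then choose integers $k_l$ with
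\[\lfloor\nu a_l\rfloor\le k_l\le a_l,\qquad\sum_lk_l=e-1-m+m'.\]
The numbers $m_l=2a_l-k_l-1$ are nonnegative and sum to $m$. The inequality $\nu a_l<k_l+1$ is equivalent to $\mu m_l<a_l$. Hence $\sum_l\lfloor\mu m_l\rfloor\le m'-r=e-1$, which is again a contradiction.
\end{proof}

\begin{theorem}\label{thm:ramsey}
Formula~\eqref{eq:tau} holds for all $r\ge1$ and $1\le u\le\omega$.
\end{theorem}
\begin{proof}
Suppose $T$ and $j_1,\dots,j_r$ satisfy the conditions in~\eqref{eq:tau}. Partition $[\omega]$ into sets $S_l$ with $|S_l|\le\lfloor j_lT\rfloor$. Let $w^l$ equal $1/j_l$ on $S_l$ and $0$ elsewhere, so that its total is at most $T$. Since $\sum_l(j_l-1)=u-1$, every $u$-set has at least $j_l$ elements in some $S_l$. Thus $\tau_r(\omega,u)\le T$.

Conversely, take weightings that attain $T=\tau_r(\omega,u)$. Necessarily $T\ge1$. Choose $\mu<1/T$ so close to $1/T$ that $\lfloor\mu m\rfloor+1\ge m/T$ for all integers $0\le m\le\omega$. The set given by Lemma~\ref{lem:select} has weight less than $1$ under every weighting, so it has at most $u-1$ elements. Hence there are nonnegative integers $m_l$ with sum $\omega$ and $\sum_l\lfloor\mu m_l\rfloor\le u-1$. The integers $j_l=\lfloor\mu m_l\rfloor+1$ satisfy $\lfloor j_lT\rfloor\ge m_l$ and sum to at most $u+r-1$. After increasing one of them if necessary, they satisfy the conditions in~\eqref{eq:tau}.
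\end{proof}

\end{document}
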